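\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage{amsmath, amsthm, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf Scheduling of unit-length jobs with incompatibility graphs of bounded degree: on which machines do the conflicts matter?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We schedule $n$ identical jobs on uniform machines $M_1,\ldots,M_m$ with speeds $s_1\geq\cdots\geq s_m$, where jobs adjacent in an incompatibility graph $G$ may not share a machine. We ask on which machines this constraint affects the optimum. Let $G$ be bipartite of maximum degree at most $d$, where $2\leq d\leq m$, and let $G\neq K_{d,d}$ if $d$ is odd. We prove that, whatever the speeds, dropping the constraint on $M_d,\ldots,M_m$ does not shorten an optimal schedule. The index $d$ is best possible. For four machines, bipartite graphs of degree at most 4 and $s_3=s_4$, we obtain an $O(n^{1.5})$-time algorithm which minimizes both the schedule length and the total completion time whenever $s_2\leq 2s_3$, with no condition on $s_1$. The factor 2 is sharp, since minimizing the length is NP-hard for all fixed speeds with $s_2>2s_3$ and $s_1\geq 6s_2$. Finally, we show that every graph of maximum degree less than $m$ has, for each integer $t$ with $n/m\leq t\leq\alpha(G)$, an $m$-coloring in which one class has size $t$ and the others differ in size by at most 1.
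\end{abstract}

\section{Introduction}
Suppose that the supporters of two football clubs are to travel home in at least four buses of different sizes. Each supporter has quarrelled with at most 4 supporters of the other club, and two people who have quarrelled must not share a bus. A steward has seated some of them peacefully in the three largest buses. Those left over would fit into the remaining buses, but nobody has checked their quarrels. Can the trip always be arranged, perhaps after some reseating? We will see that it can.

In scheduling terms, we have $n$ jobs with unit execution times and $m$ uniform machines $M_1,\ldots,M_m$ with positive rational speeds $s_1\geq\cdots\geq s_m$. A load of $k$ jobs keeps $M_i$ busy for $k/s_i$ time units. The jobs are the vertices of an incompatibility graph $G$ of maximum degree $\Delta$, and each load must be an independent set. We look for a partition of $G$ into independent sets $I_1,\ldots,I_m$ minimizing $C_{\max}=\max_i|I_i|/s_i$. For bipartite graphs the problem is denoted $Qm|p_i=1,G=bipartite|C_{\max}$.

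Scheduling with incompatible jobs goes back to Bodlaender, Jansen and Woeginger \cite{bjw}. Furma\'nczyk and Kubale \cite{fk} studied four uniform machines and bipartite graphs with $\Delta\leq4$. They solved the problem exactly when $s_2=s_3=s_4$ and $s_1\geq12s_2$, and proposed approximation algorithms for other speeds with $s_3=s_4$. Their NP-hardness proof places no bound on the degree and lets $s_4$ depend on $n$. Pikies and Kubale \cite{pk} later gave, for the same graphs, a 2-approximation for $C_{\max}$ and a 4-approximation for the total completion time $\sum C_j$ on at most four machines. Connected cubic bipartite graphs can be scheduled optimally on three machines \cite{fkcubic}. With unbounded degree, no $O(n^{1/2-\varepsilon})$-approximation exists for bipartite graphs and $m\geq3$ unless $\mathrm{P}=\mathrm{NP}$ \cite{pf}.

The exact algorithm of \cite{fk} puts a maximum independent set on $M_1$. After this, the conflicts among the other jobs turn out to cost nothing, because the maximum independent set has lowered all their degrees. This suggests a question which, as far as we know, has not been asked. \emph{On which machines do the conflicts matter at all?} In particular, are they still harmless on the slow machines when the fast ones have no time to process maximal independent sets?

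The paper is arranged as follows. In Section \ref{np} we prove NP-hardness for four machines, bipartite graphs with $\Delta\leq4$, and any fixed speeds with $s_2>s_3+s_4$ and $s_1\geq6s_2$. In Section \ref{any} we answer the question for bipartite graphs with $\Delta\leq d\leq m$: apart from $K_{d,d}$ with $d$ odd, the conflicts matter only on the $d-1$ fastest machines. In Section \ref{alg} we derive an exact $O(n^{1.5})$-time algorithm for a range of speeds. In the setting of \cite{fk} with $s_3=s_4$ this range is $s_2\leq2s_3$, so the assumption $s_1\geq12s_2$ disappears and the threshold of Section \ref{np} is met. In Section \ref{gen} we treat nonbipartite graphs with $\Delta<m$ and $s_2=\cdots=s_m$, by means of a strengthening of the Hajnal--Szemer\'edi theorem. We end with the cases that remain open.

\section{NP-completeness proof}\label{np}
Let us first fix the terminology. A \emph{partial coloring of type} $[n_1,\ldots,n_k]$ is a sequence of pairwise disjoint independent sets, called \emph{classes}, of sizes $n_1,\ldots,n_k\geq0$. It is a \emph{coloring} if the classes cover all the vertices. A coloring is \emph{equitable} if the sizes of its classes differ by at most 1. We write $N(X)$ for the set of neighbors of a set $X$, and $\alpha(G)$ for the independence number. For a bipartite graph we fix a partition into two independent \emph{sides} $A$ and $B$. Such a graph has $\alpha(G)\geq n/2$, and if its degree is bounded then a maximum independent set can be found in $O(n^{1.5})$ time from a maximum matching \cite{hk}. Running times are given for fixed $m$.

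The \emph{double star} $D_{i,j}$ consists of two adjacent \emph{centers}, with $i$ leaves attached to one and $j$ leaves to the other. The reduction below uses double stars to express a clique as a closed set of prescribed size. This way of encoding a clique is a familiar one (cf.\ \cite{ck}).

\begin{theorem}\label{hard}
Fix speeds $s_1\geq s_2\geq s_3\geq s_4$ with $s_2>s_3+s_4$ and $s_1\geq6s_2$. For these speeds $Q4|p_i=1,G=bipartite|C_{\max}$ is \emph{NP}-hard even if $\Delta\leq4$.
\end{theorem}
\begin{proof}
Scale the speeds to integers and put $\sigma=s_3+s_4$. Call a job \emph{slow} if it is on $M_3$ or $M_4$. Let a job \emph{cost} 0 on $M_1$, 1 on $M_2$, and 2 if it is slow. Our graph will be built from three kinds of pieces: $K_2$, $D_{3,3}$ and $D_{3,2}$. A piece $D_{3,2}$ is called a \emph{switch}. Its centers are $a$ and $b$, where $b$ is the one with two leaves, named $\ell$ and $\ell'$.

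A piece $K_2$ costs at least 1, with equality only if its jobs are on $M_1$ and $M_2$. Both double stars cost at least 3. Indeed, if neither center is on $M_1$ then the centers cost at least 3, and if a center with $j$ leaves is on $M_1$ then its neighbors cost at least $j+1$. Hence a double star of cost 3 is in one of two states:
\begin{description}
\item[\textnormal{\emph{off}:}] the leaves are on $M_1$, one center is on $M_2$ and the other is slow;
\item[\textnormal{\emph{on}:}] the piece is a switch, $a,\ell,\ell'$ are on $M_2$, and its other jobs are on $M_1$.
\end{description}

Let $(H,k)$ be an instance of the NP-complete \texttt{Clique} problem \cite{karp}. We may assume that $\binom k2\leq|E(H)|$. Put $L=2|E(H)|+1$. Take a chain of $L$ switches for each vertex of $H$ and a chain of two switches for each edge. For every two consecutive switches of a chain add a \emph{connector}, that is, a piece $K_2$ with vertices $u,u'$, and join $u$ to the leaves $\ell$ of both switches. For every edge $vw$ of $H$, join the center $b$ of its first switch to a leaf $\ell'$ in the chain of $v$, and the center $b$ of its second switch to a leaf $\ell'$ in the chain of $w$. Use each leaf $\ell'$ at most once.

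Let $g$ be the number of switches and $c$ the number of connectors. Put
$$W=Lk+k(k-1),\qquad T=g+c+3W,$$
$$p=\sigma T-g+W,\qquad q=(s_2-\sigma)T-c-3W.$$
Then $p\geq0$, and $q\geq0$ because $s_2>\sigma$. To complete $G$, add $p$ copies of $D_{3,3}$ and $q$ copies of $K_2$ as separate components. The graph has polynomial size and $\Delta\leq4$. It is bipartite, with all the vertices $a,\ell,\ell',u'$ on one side. We claim that $H$ has a clique of size $k$ if and only if there is a schedule of length at most $T$.

Such a schedule costs at most $(s_2+2\sigma)T$. The lower bounds for the pieces add up to $3g+c+3p+q=(s_2+2\sigma)T$. Therefore every piece attains its lower bound and exactly $\sigma T$ jobs are slow. It follows that $\sigma T-p=g-W$ switches are off and $W$ are on. The vertex $u$ of a connector is on $M_1$ or $M_2$, so the two leaves adjacent to it are both on the other of these machines. Thus all the switches of a chain are in the same state. If the chain of an edge is on, then its centers $b$ are on $M_1$, so the chains of both endpoints are on. Suppose that the chains of $x$ vertices and $y$ edges are on. Then $Lx+2y=Lk+k(k-1)$. Since $2y<L$ and $k(k-1)<L$, we get $x=k$ and $y=\binom k2$, which gives a clique.

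Conversely, given a clique of size $k$, turn on the chains of its vertices and edges. Turn off all other double stars, choosing $b$ as the slow center in a switch. Put each piece $K_2$ on $M_1$ and $M_2$, so that in a connector $u$ avoids the machine of the adjacent leaves. There are $g-W+p=\sigma T$ slow jobs and no two are adjacent, so $M_3$ and $M_4$ can process them in time $T$. The total cost is $(s_2+2\sigma)T$, hence $M_2$ has $s_2T$ jobs. At most three quarters of each piece are on $M_1$, so $M_1$ has at most $3(s_2+\sigma)T<s_1T$ jobs. This proves the claim. The decision problem clearly belongs to NP, so it is NP-complete.
\end{proof}

\section{The case of arbitrary speeds}\label{any}
Throughout this section $G$ is bipartite, $\Delta\leq d$ and $2\leq d\leq m$. If $d$ is odd, then $K_{d,d}$ cannot be split into independent pairs. We therefore speak of the \emph{exceptional case} when $d$ is odd, $G=K_{d,d}$, and all nonzero entries of the required type are equal to 2.

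Suppose that all classes but the last have been found, and let $S$ be the set of remaining vertices. The idea is to push $S$ towards $B$ by exchanges that preserve the sizes, and then to push it towards $A$. The first attempt can fail only if few classes meet $B$, and the second only if few classes meet $A$. If $S$ is small, there is too little time between the two failures for many classes to change sides.

\begin{algorithm}
\caption{Exchanges with the last class}
\begin{algorithmic}
\Require {Bipartite graph $G$, disjoint independent sets $I_1,\ldots,I_{m-1}$, and the set $S$ of remaining vertices.}
\Ensure {Sets of the same sizes, with $I_1,\ldots,I_{m-1}$ still independent.}
\end{algorithmic}
\begin{enumerate}
\item If $S$ is independent, stop. Otherwise choose $u\in S\cap A$ with a neighbor in $S$. If some $I_i$ meets $B$ and contains at most one neighbor of $u$, exchange $u$ with a vertex of $I_i\cap B$, taking that neighbor if it exists, and repeat Step 1. If there is no such $I_i$, go to Step 2.
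\item Run the same loop with $A$ and $B$ interchanged, until $S$ is independent or no suitable $I_i$ exists.
\end{enumerate}
\end{algorithm}

For even $d$ this procedure will be enough. For odd $d$ one configuration is left. We handle it in the manner of Lih and Wu \cite{lw}, by a coloring in which only one class meets both sides. Call an independent set with $x$ vertices in $A$ and $y$ vertices in $B$ an \emph{$(x,y)$-set}.

\begin{lemma}\label{mixed}
Let $d\geq3$ and let $x,y\geq0$ be integers. An $(x,y)$-set exists, and can be found in linear time, in each of the following cases:
\begin{enumerate}
\item[\textnormal{(a)}] $|A|-x\geq y$ and $|B|-y\geq(d-1)x+1$;
\item[\textnormal{(b)}] $x=y\geq1$, $|A|=|B|=dx$ and $G\neq K_{d,d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We need $X\subseteq A$ with $|X|=x$ and $|B\setminus N(X)|\geq y$. Put $f(X)=|N(X)|-(d-1)|X|$. The subgraph induced by $X\cup N(X)$ has at most $d|X|$ edges. Hence $f(X)\leq1$ if this subgraph is connected, and $f(X)\leq0$ if in addition it contains a cycle.

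(a) We may assume that $x\geq1$. Let $A_1,A_2,\ldots$ be the nonempty intersections of $A$ with the components of $G$, those with $f(A_i)\leq0$ being listed first. Take $X=A_1\cup\cdots\cup A_{j-1}\cup X'$ of size $x$, where $X'$ consists of the first vertices of $A_j$ met by a breadth-first search started in $A_j$. Then $f(X')\leq1$. If $f(A_i)\leq0$ for all $i<j$, then $|N(X)|\leq(d-1)x+1\leq|B|-y$. Otherwise $f(A_i)=1$ for all $i\geq j$, and
$$|B\setminus N(X)|\geq\sum_{i\geq j}|N(A_i)|-|N(X')|\geq(d-1)(|A|-x)\geq y.$$

(b) For $x=1$ take a nonadjacent pair from opposite sides. Let $x\geq2$. As $|A|=|B|$, we may add edges to make $G$ a $d$-regular bipartite multigraph, in which a double edge counts as a cycle. It suffices to find $X$ of size $x$ with $f(X)\leq0$. Grow $x$ levels of a breadth-first search from both ends of an edge. This closes a cycle of length at most $2x$, for otherwise
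$$|A|\geq1+(d-1)+\cdots+(d-1)^x>dx.$$
Start with the set $X$ of vertices of this cycle lying in $A$, so that $|X|\leq x$ and $f(X)\leq0$. Enlarge $X$ one vertex at a time. If some vertex of $A\setminus X$ has a neighbor in $N(X)$, adding it does not increase $f$. If not, $X\cup N(X)$ is a union of regular components, so $|N(X)|=|X|$ and $f(X)\leq-1$. Adding any vertex then increases $f$ by at most 1. Thus $f(X)\leq0$ is preserved until $|X|=x$.
\end{proof}

\begin{theorem}\label{last}
Let $n_1+\cdots+n_m=n$, and suppose that any $m-d+1$ of the numbers $n_1,\ldots,n_{m-1}$ add up to at least $n_m-1$. Outside the exceptional case, a partial coloring of $G$ of type $[n_1,\ldots,n_{m-1}]$ can be transformed in linear time into a coloring of type $[n_1,\ldots,n_m]$.
\end{theorem}
\begin{proof}
Run \texttt{Algorithm 1}. Each exchange decreases $|S\cap A|$ by one in Step 1 and increases it by one in Step 2. An exchange takes constant time if we maintain lists of the sets $I_i\cap A$, $I_i\cap B$ and of the edges inside $S$. So the running time is linear. If $S$ becomes independent we are done. Assume that it does not, and put $h=\lfloor(d-1)/2\rfloor$.

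Let $\mathcal B$ be the set of indices $i<m$ such that $I_i$ meets $B$ at the end of Step 1. The last vertex $u$ chosen in that step has at least two neighbors in each of these classes and a neighbor in $S$. Hence $|\mathcal B|\leq h$. Likewise $|\mathcal A|\leq h$, where $\mathcal A$ is the set of indices $i<m$ such that $I_i$ meets $A$ at the end of Step 2. Let $\mathcal F$ consist of the remaining indices $i<m$. Write $n(\mathcal X)=\sum_{i\in\mathcal X}n_i$ and $\varphi=n(\mathcal F)$.

A class with index in $\mathcal F$ is contained in $A$ before Step 2 and in $B$ after it. So Step 2 makes at least $\varphi$ exchanges. It makes at most $n_m-2$, because $S$ meets both sides all the time. Thus $\varphi\leq n_m-2$, and the hypothesis gives
$$m-1-2h\leq|\mathcal F|\leq m-d.$$
If $d$ is even then $2h=d-2$, a contradiction. Hence $d=2h+1\geq3$, $|\mathcal F|=m-d$, and $\mathcal A,\mathcal B$ are disjoint sets of size $h$.

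Put $x=|A|-n(\mathcal A)-\varphi$ and $x'=|B|-n(\mathcal B)-\varphi$. At the end of Step 1 the classes with indices in $\mathcal A\cup\mathcal F$ lie in $A$, and $S$ meets $A$. Therefore $x\geq1$, and similarly $x'\geq1$. Let $z=x+x'=n_m-\varphi$ and $w=\min\{n_i:i\in\mathcal A\cup\mathcal B\}$. Applying the hypothesis to the sets $\mathcal F\cup\{i\}$ we get $w\geq z-1$. From now on we use only these numerical facts, which are symmetric in the two sides.
\begin{description}
\item[\textnormal{\emph{Case} 1:}] $w\geq z+1$.

We may assume that $x\leq x'$. For $y=x'+\varphi$ we have $|A|-x=n(\mathcal A)+\varphi\geq y$ and $|B|-y=n(\mathcal B)\geq h(z+1)\geq2hx+1$. Lemma \ref{mixed}(a) gives an $(x,y)$-set, which we take as class $m$. Split the rest of $A$ into the classes with indices in $\mathcal A\cup\mathcal F$, and the rest of $B$ into those with indices in $\mathcal B$.

\item[\textnormal{\emph{Case} 2:}] $w\in\{z-1,z\}$.

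We may assume that $w=n_i$ with $i\in\mathcal B$. Put $y=w-x\geq0$. Since $n_m\geq z\geq w$, we have
\begin{equation}\label{rest}
|A|-x=n(\mathcal A)+\varphi\geq hw,\qquad|B|-y=n(\mathcal B)-w+n_m\geq hw.
\end{equation}
It suffices to find an $(x,y)$-set. It will be class $i$, the rest of $A$ will form the classes with indices in $\mathcal A\cup\mathcal F$, and the rest of $B$ will form all the others. Recall that $hw=h(x+y)$. If $x\neq y$, or if one of the inequalities in (\ref{rest}) is strict, then Lemma \ref{mixed}(a) applies, possibly with the sides interchanged. Otherwise $|A|=|B|=dx$, and Lemma \ref{mixed}(b) applies unless $G=K_{d,d}$. In that event $w=2$, and equality in (\ref{rest}) means that $\varphi=0$ and all the other sizes equal 2. This is the exceptional case.\qedhere
\end{description}
\end{proof}

It follows that only the large entries of a type decide whether it occurs.

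\begin{corollary}\label{types}
Let $n_1\geq\cdots\geq n_m\geq0$ be integers with sum $n$, and let $k$ be the number of indices $i$ with $n_i\geq n_d+\cdots+n_m+2$, so that $k\leq d-1$. Outside the exceptional case, $G$ has a coloring of type $[n_1,\ldots,n_m]$ if and only if it has a partial coloring of type $[n_1,\ldots,n_k]$.
\end{corollary}
\begin{proof}
Given the partial coloring, list the uncovered vertices with those of $A$ first, and cut the list into blocks of sizes $n_{k+1},\ldots,n_m$. At most one block meets both sides. If there is one, say of size $n_j$, regard it as the last class. Any $m-d+1$ of the other sizes add up to at least $n_d+\cdots+n_m\geq n_j-1$, so Theorem \ref{last} applies. The converse is trivial.
\end{proof}

For $m=d$ and $k=0$ this is the theorem that a bipartite graph with $\Delta\geq2$ is equitably $\Delta$-colorable unless it is $K_{\Delta,\Delta}$ with $\Delta$ odd. That theorem is due to Lih and Wu \cite{lw} for connected graphs and to Chen and Yen \cite{cy} in general. We can now answer our question.

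\begin{theorem}\label{free}
Let $G$ be bipartite with $\Delta\leq d$, where $2\leq d\leq m$, and let $G\neq K_{d,d}$ if $d$ is odd. For arbitrary speeds, the optimal schedule length does not change if incompatible jobs are allowed to share the machines $M_d,\ldots,M_m$.
\end{theorem}
\begin{proof}
Take a relaxed schedule of length $T$ and put $c_i=\lfloor s_iT\rfloor$. Its first $d-1$ loads, followed by empty classes, form a partial coloring of some type $[n_1,\ldots,n_m]$ with $n_i\leq c_i$ for all $i$ and
\begin{equation}\label{room}
n_1+\cdots+n_{d-1}+c_d+\cdots+c_m\geq n.
\end{equation}
We show that, as long as a vertex is uncovered, some $n_i<c_i$ can be increased by one without changing the other sizes. This preserves (\ref{room}) and leads to a feasible schedule of length at most $T$.

Call class $j$ \emph{full} if $n_j=c_j$. By (\ref{room}), some class $j\geq d$ is not full. Let $i$ be a smallest class that is not full, so that $n_i<c_d$. Any $m-d+1$ other classes include a class $j\leq d$. If it is full then $n_j\geq c_d>n_i$, and otherwise $n_j\geq n_i$ by the choice of $i$. Hence Theorem \ref{last} applies to the subgraph induced by the covered vertices and one uncovered vertex, with class $i$ as the last class and $n_i+1$ as its size.

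It remains to avoid the exceptional case. If $d$ is odd and this subgraph is $K_{d,d}$, then it is a component of $G$ different from $G$. We then choose the uncovered vertex outside this component instead.
\end{proof}

For no $d\geq2$ can $M_{d-1}$ be added to the list. Let $G=K_{d-1,d-1}$ if $d$ is even and $G=K_{d,d-2}$ if $d$ is odd. Let $s_1=\cdots=s_{d-1}=1$ and $s_d<1/2$. If two adjacent jobs may share $M_{d-1}$, the others can be put in independent pairs on $M_1,\ldots,M_{d-2}$, which gives length 2. A feasible schedule of length at most 2 would split $G$ into $d-1$ independent pairs, and this is impossible because both sides have odd size.

\section{Algorithm for the case $s_i\leq s_{i+1}+s_{i+2}$}\label{alg}
We keep the assumptions that $G$ is bipartite, $\Delta\leq d$ and $2\leq d\leq m$. By Section \ref{any}, only the first $d-1$ loads have to be found. The first is easy, as $\alpha(G)$ can be computed. Each further load is easy if it needs at most half of the jobs still available, because it can then be taken from one side. This is ensured by the condition
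\begin{equation}\label{speeds}
s_i\leq s_{i+1}+s_{i+2}\qquad\text{for }i=2,\ldots,d-1,
\end{equation}
where $s_{m+1}=0$. Note that (\ref{speeds}) does not involve $s_1$.

A \emph{slot} is a pair $(i,k)$ with $1\leq i\leq m$ and $k\geq1$, where $k\leq\alpha(G)$ if $i=1$. It stands for the $k$th position on $M_i$, and its \emph{time} is $k/s_i$. We order the slots by time. Ties are broken in favor of the slower machine, and between equally fast machines in favor of the smaller index.

\begin{algorithm}
\caption{Scheduling in case $s_i\leq s_{i+1}+s_{i+2}$}
\begin{algorithmic}
\Require {Bipartite graph $G$ with $\Delta\leq d$, where $G\neq K_{d,d}$ if $d$ is odd, and $m\geq d$ speeds satisfying (\ref{speeds}).}
\Ensure {Optimal schedule.}
\end{algorithmic}
\begin{enumerate}
\item Compute a maximum independent set $I$.
\item For each $i$, let $n_i$ be the number of slots of $M_i$ among the first $n$ slots.
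\item Let $I_1$ consist of $n_1$ vertices of $I$. For $i=2,\ldots,d-1$, let $I_i$ consist of $n_i$ unused vertices from a side with the most unused vertices.
\item List the unused vertices with those of $A$ first, and cut the list into blocks $I_d,\ldots,I_m$ of sizes $n_d,\ldots,n_m$.
\item If one of the blocks is not independent, regard it as the last class and recolor $G$ as in Theorem \ref{last}.
\item Assign $M_i\leftarrow I_i$ for $i=1,\ldots,m$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{exact}
Under the assumptions on its input, \emph{\texttt{Algorithm 2}} runs in $O(n^{1.5})$ time and returns a feasible schedule which minimizes the $r$th smallest completion time simultaneously for all $r=1,\ldots,n$. In particular, it minimizes both $C_{\max}$ and $\sum C_j$.
\end{theorem}
\begin{proof}
For $i<j$, slot $(i,k)$ precedes slot $(j,k)$ whenever it exists. Hence $n_2\geq\cdots\geq n_m$, and $n_1\geq n_2$ if $n_1<\alpha(G)$. If $n_1=\alpha(G)$, then $n_1\geq n/2$ and again $n_1\geq n_2$.

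Put $n_{m+1}=0$. We claim that $n_i\leq n_{i+1}+n_{i+2}+1$ for $2\leq i\leq d-1$. We may assume that $n_i\geq2$. If $s_{i+1}=s_i$, then slot $(i+1,n_i-1)$ precedes $(i,n_i)$ and the claim follows. Otherwise (\ref{speeds}) gives $i+2\leq m$, and both $M_{i+1}$ and $M_{i+2}$ are slower than $M_i$. All their slots of time at most $t=n_i/s_i$ precede $(i,n_i)$, so
$$n_{i+1}+n_{i+2}\geq\lfloor s_{i+1}t\rfloor+\lfloor s_{i+2}t\rfloor>s_it-2=n_i-2.$$

By the claim, at least $2n_i-1$ vertices are unused when $I_i$, $i\geq2$, is chosen in Step 3. So one side contains $n_i$ of them. In Step 4 at most one block $I_j$ meets both sides. Any $m-d+1$ other classes include one of size at least $n_d\geq n_j$, so Theorem \ref{last} applies in Step 5. Thus the schedule is feasible, and its completion times are the times of the first $n$ slots.

In any feasible schedule $M_1$ has at most $\alpha(G)$ jobs, and the $k$th job on $M_i$ ends no earlier than $k/s_i$. Hence its $r$th smallest completion time is at least the time of the $r$th slot. Step 1 takes $O(n^{1.5})$ time \cite{hk} and the other steps are linear.
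\end{proof}

\begin{corollary}\label{four}
On four machines with a bipartite graph, each of $C_{\max}$ and $\sum C_j$ can be minimized in $O(n^{1.5})$ time if
\begin{enumerate}
\item[\textnormal{(a)}] $\Delta\leq4$, $s_3=s_4$ and $s_2\leq2s_3$, or
\item[\textnormal{(b)}] $\Delta\leq3$ and $s_2\leq s_3+s_4$.
\end{enumerate}
For $\Delta\leq4$ and fixed speeds with $s_3=s_4$ and $s_1\geq6s_2$, minimizing $C_{\max}$ is polynomial if $s_2\leq2s_3$ and \emph{NP}-hard otherwise.
\end{corollary}
\begin{proof}
Use Theorem \ref{exact} with $d=4$ and $d=3$, solving the single graph $K_{3,3}$ by enumeration in the latter case. The hardness is Theorem \ref{hard}.
\end{proof}

\section{Nonbipartite graphs in the case $s_2=\cdots=s_m$}\label{gen}
Now let $G$ be any graph with $\Delta<m$. The Hajnal--Szemer\'edi theorem \cite{hs} states that $G$ has an equitable $m$-coloring, which is optimal for identical machines. With one faster machine we need a coloring with one larger class and an equitable remainder, called \emph{semi-equitable} in \cite{fk}. For $\Delta\leq3$ and $m\geq4$ such colorings were obtained in \cite[Lemma 2.1]{fksemi}. Birken \cite{birken} extended the Hajnal--Szemer\'edi theorem in the opposite direction, to prescribed classes of size at most about $n/(\Delta+1)$.

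Our proof adapts the method of Kierstead, Kostochka, Mydlarz and Szemer\'edi \cite{kk,kkms}. The accessible classes, the solo neighbors and the two counting arguments are theirs. The additional point is to choose the coloring so that the large class is never one of the accessible classes in which the counting takes place.

\begin{theorem}\label{semi}
Let $G$ be an $n$-vertex graph with $\Delta<m$, where $m\geq2$, and let $t$ be an integer with $n/m\leq t\leq\alpha(G)$. Then $G$ has an independent set $Z$ of size $t$ such that $G-Z$ is equitably $(m-1)$-colorable.
\end{theorem}
\begin{proof}
We prove a stronger statement by induction on $m$. \emph{If $P$ is a set of vertices of degree at most $m-2$, and $G-P$ has an independent set of size $t\geq n/m$, then $Z$ can be found in $G-P$.} For $m=1$ this just says that $Z$ is the whole graph, which is trivial.

Let $m\geq2$. Extend the given independent set to a maximal independent set $Z$ of $G-P$. Then $G-Z$ has maximum degree at most $m-2$, so it is equitably $(m-1)$-colorable by \cite{hs}. It therefore suffices to pass from a solution with $|Z|=t+1$ to one with $|Z|=t$, whenever $t\geq n/m$.

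Put $q=\lceil(n-t)/(m-1)\rceil\leq t$. The classes other than $Z$ have size $q$ or $q-1$, and at least one has size $q-1$. Add a new vertex to all but one of the classes of size $q-1$. Make the new vertices a clique and include them in $P$. From now on $Z$ denotes the first class of a coloring, and it is always required to avoid $P$. Give $Z$ the \emph{quota} $t$ and every other class the quota $q$. It is enough to meet all the quotas, since the new vertices will then lie in distinct classes other than $Z$ and can be deleted. Suppose that this is impossible.

We treat each vertex of $P$ as having one extra, fictitious neighbor in $Z$. All degrees remain at most $m-1$. A vertex is \emph{movable} to a class other than its own if it has no neighbor there. A \emph{state} is an $m$-coloring in which one class $V^-$ is one below its quota, one class $V^+$ is one above, and the others meet their quotas. It is \emph{live} if some vertex is movable to $V^-$. Our present coloring is a state with $V^-\neq Z$. Every such state is live, because $V^-$ has at most $(m-1)(q-1)$ neighbors and more than $(m-1)q$ vertices lie outside it.

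Given a state, draw an arc from a class $W$ to a class $W'$ if a vertex of $W$ is movable to $W'$. To \emph{shift} along a directed path is to move one such vertex along each of its arcs. This gives a coloring in which the first class of the path has lost a vertex, the last has gained one, and the other sizes are unchanged. A class is \emph{accessible} if it has a path to $V^-$, the trivial path included.

If there are live states with $V^-=Z$, consider only these. Otherwise consider the states with $V^-\neq Z$. Among the states considered, choose one with the largest number $a$ of accessible classes. Then $a\geq2$. The class $V^+$ is not accessible, since a shift from $V^+$ to $V^-$ would meet all the quotas. If $Z\neq V^-$, then $Z$ is not accessible either. Indeed, a shift from $Z$ would give a state with $V^-=Z$, which is live because the vertex that left $Z$ can return. Hence \emph{every accessible class other than $V^-$ differs from $Z$ and has $q$ vertices}.

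Let $R$ be the union of the $b=m-a$ inaccessible classes. Then $|R|>bq$, and each vertex of $R$ has a neighbor in every accessible class. So it has at most $b-1$ neighbors in the inaccessible classes, a fictitious one included.

For an accessible class $U$, let $\mathcal T(U)$ be the set of other accessible classes all of whose paths to $V^-$ meet $U$. The set $\mathcal T(V^-)$ is nonempty. Choose $U$ so that $\mathcal T=\mathcal T(U)$ is nonempty and $c=|\mathcal T|$ is minimal. Let $W\in\mathcal T$. Then $W\neq V^-$ and $\mathcal T(W)\subseteq\mathcal T\setminus\{W\}$, so $\mathcal T(W)$ is empty. Thus every other accessible class has a path to $V^-$ avoiding $W$. Moreover, no vertex of $W$ is movable to any of the $a-c-1$ accessible classes outside $\mathcal T\cup\{U\}$. So each vertex of $W$ has at most $b+c$ neighbors in $R$.

Call $y\in R$ a \emph{solo neighbor} of $z\in W$ if $z$ is the only neighbor of $y$ in $W$.

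\medskip\noindent\emph{Claim. If $z\in W\in\mathcal T$ has a solo neighbor $y$, then $z$ has a neighbor in every accessible class other than $W$.}

\medskip Otherwise move $z$ to another accessible class, shift from there to $V^-$ along a path avoiding $W$, and move $y$ to $W$. All the accessible classes now meet their quotas. If $Z$ is accessible, then $R\setminus\{y\}$ splits into $b$ independent sets of size $q$ by \cite{hs}. Suppose that $Z$ is inaccessible and that $y\notin Z$ or $Z=V^+$. Then $R\setminus\{y\}$ has $t+(b-1)q\leq bt$ vertices, at least $t$ of them in $Z$, and the induction hypothesis for $b$ colors applies. In both situations all the quotas are met, a contradiction. Finally, suppose that $y\in Z\neq V^+$. Then we have obtained a state with $V^-=Z$, which is live because $y$ can return. This contradicts the choice of our state, in which $V^-\neq Z$. The claim is proved.

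\begin{description}
\item[\textnormal{\emph{Case} 1:}] $c\leq b$.

Fix $W\in\mathcal T$, and let each vertex of $R$ share a unit of weight equally among its neighbors in $W$. A vertex of $W$ with a solo neighbor has at most $b$ neighbors in $R$, by the Claim. Any other vertex of $W$ receives at most $(b+c)/2\leq b$. Hence $|R|\leq bq$, a contradiction.

\item[\textnormal{\emph{Case} 2:}] $c>b$.

Let $R'\subseteq R$ be the union of the $b'\leq b$ classes reachable from $V^+$, including $V^+$. Each $y\in R'$ has a neighbor in each of the other $m-b'$ classes. Let $d'(y)$ be its degree in $G[R']$, and let $\sigma(y)$ count the classes of $\mathcal T$ containing exactly one neighbor of $y$. Then $m-1\geq d'(y)+(m-b')+(c-\sigma(y))$, that is, $\sigma(y)\geq c-b'+d'(y)+1$. Extend $V^+$ to a maximal independent set $I$ of $G[R']$. We have $|I|>q$ and $\sum_{y\in I}(d'(y)+1)\geq|R'|>b'q$. Consequently
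$$\sum_{y\in I}\sigma(y)>(c-b')q+b'q=cq.$$
So some $z\in W\in\mathcal T$ has two nonadjacent solo neighbors $y,y'\in I$.

Shift from $V^+$ to the class of $y$, take $z$ out of $W$, and move $y$ to $W$. The $b$ inaccessible classes now meet their quotas. By the Claim, $z$ has at most $b-1$ neighbors in them, so we can put $z$ into one of them. This gives a state with the same $V^-$. The accessible classes other than $W$ keep their paths avoiding $W$. The class $W$ remains accessible, because by the Claim its arcs to accessible classes did not rely on $z$. In addition, $y'$ is now movable to $W$, so its class has become accessible. This contradicts the maximality of $a$.\qedhere
\end{description}
\end{proof}

\begin{corollary}\label{formula}
If $G$ is any graph with $\Delta<m$, where $m\geq2$, and $s_2=\cdots=s_m$, then the optimal schedule length is the least $T$ such that
$$\min\{\alpha(G),\lfloor s_1T\rfloor\}+(m-1)\lfloor s_2T\rfloor\geq n.$$
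In other words, the conflicts matter only on $M_1$.
\end{corollary}
\begin{proof}
The inequality is necessary even if conflicts are allowed on $M_2,\ldots,M_m$. If it holds, put $t=\min\{\alpha(G),\lfloor s_1T\rfloor\}$. We have $\lfloor s_1T\rfloor\geq n/m$ because $M_1$ is the fastest machine, and $\alpha(G)\geq n/m$ because $G$ is $m$-colorable. Theorem \ref{semi} gives a schedule with $t$ jobs on $M_1$ and at most $\lceil(n-t)/(m-1)\rceil\leq\lfloor s_2T\rfloor$ jobs on every other machine.
\end{proof}

\section{Final remarks}
Theorem \ref{hard} extends to any fixed number $m\geq3$ of machines. The same proof with $\sigma=s_3+\cdots+s_m$ gives NP-hardness for bipartite graphs with $\Delta\leq4$ whenever $s_2>\sigma$ and $s_1\geq6s_2$. We have not classified all speed vectors, even for four machines. With $\Delta\leq4$ and $s_3=s_4$, the region not covered by our results is $s_2>2s_3$, $s_1<6s_2$.

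For nonbipartite graphs we have dealt with one fast machine only. We conjecture that Theorem \ref{free} holds for every graph if $d=\Delta+1$. By the proof of that theorem, it would suffice to show the following. If a graph with $\Delta<m$ has a partial coloring of type $[n_1,\ldots,n_m]$, where $n_1\geq\cdots\geq n_m$ and $n_1+\cdots+n_m<n$, then it also has one of type $[n_1,\ldots,n_{m-1},n_m+1]$. Theorem \ref{last} gives this for bipartite graphs, and Theorem \ref{semi}, applied to an induced subgraph, gives it when $n_2\leq n_m+1$.

\end{document}
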